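\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\SB}{\textup{SB}}
\newcommand{\In}{\textup{in}}
\newcommand{\Out}{\textup{out}}

\title[An excluded-minor theorem for strong branching]{An Excluded-Minor Theorem on the Capacity of Graph Neural Networks for Strong Branching}
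\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Message-passing graph neural networks (GNNs) cannot represent the strong branching (SB) scores of all mixed-integer linear programs (MILPs), whereas second-order GNNs and node-anchored subgraph GNNs can. This paper determines how far these positive results can be improved when the capacity of a GNN is measured by the patterns it counts. We prove that homomorphism counts from a minor-closed class of patterns suffice to represent SB if and only if the class contains every apex forest, that is, every graph that becomes a forest when one vertex is deleted. If a single apex forest is missing, the networks fail already on unweighted vertex cover. On unweighted set cover, their chance of selecting a variable with nonzero score can be made arbitrarily small. The lower bound rests on a new theorem about graph minors: every graph with an oddomorphism to a large apex tree contains a prescribed apex forest as a minor. We also give two set cover instances with $50$ variables and different SB scores on which graph transformers with distance, random-walk and eigenspace encodings all return the same output.
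\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Solvers for mixed-integer linear programs (MILPs) repeatedly select a fractional variable and split the problem in two. \textbf{Strong branching (SB)} scores each candidate by solving both resulting linear relaxations. It tends to produce small search trees at a high cost per node, and since \cite{gasse} it has been common to train a graph neural network (GNN) to imitate it.

\textbf{The capacity of GNNs for SB} was studied by Chen, Liu, Chen, Wang and Yin \cite{source}. They showed that message-passing GNNs (MP-GNNs) represent SB on a class of instances that they call MP-tractable. They also gave two vertex cover instances on which MP-GNNs fail, and proved that second-order folklore GNNs (2-FGNNs) succeed on all MILPs. Zhou, Wang and Li \cite{zwl} then showed that the weaker node-anchored subgraph GNNs suffice on every finite data set. They found even these too expensive in practice, so it is natural to look for a still weaker model.

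\textbf{Pattern counts} give a standard scale for comparing such models. MP-GNNs have the separation power of homomorphism counts from trees, and second-order folklore refinement has that of counts from graphs of treewidth two \cite{dvorak,dgr}. Node-anchored GNNs correspond to \emph{apex forests}, the graphs that can be made acyclic by deleting one vertex \cite{zhang}. Spectral GNNs have a similar description \cite{gai}, and counts of any chosen patterns can be given to an MP-GNN as features \cite{barcelo}. We ask:
\begin{equation}\label{question}
\textit{Which patterns must a GNN count in order to represent strong branching?}
\end{equation}

\medskip
\paragraph{\textbf{Related works and contributions}}
The counter-example of \cite{source} is resolved by counting short cycles, and we know of no published lower bound for representing SB beyond the level of message passing. Jahin, Knoblock and Pujara \cite{jkp} show that global attention on MILP-graphs stays at that level. Random-walk and Laplacian encodings separate their test pairs, and shortest-path features lie outside their analysis. Our contributions are as follows.
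\begin{itemize}
\item We answer \eqref{question} for every minor-closed class of patterns: it suffices exactly when it contains all apex forests (Theorem~\ref{thm:main}). On this scale the upper bound of \cite{zwl} cannot be improved, even for unweighted vertex cover, the problem used in the counter-example of \cite{source}.
\item Below this threshold, the networks cannot tell zero scores from positive ones on unweighted set cover with at most three variables per row (Theorem~\ref{thm:counter} and Corollary~\ref{cor:guess}). A $50$-variable case defeats distance, random-walk and eigenspace encodings together (Proposition~\ref{prop:small}).
\item Our main technical result is that oddomorphisms to large apex trees force any given apex forest as a minor (Theorem~\ref{thm:odd}).
\end{itemize}
Our instances are built on the parity construction of Cai, F\"urer and Immerman \cite{cfi}, and we analyze them with the oddomorphisms of Roberson \cite{roberson}. Earlier work on oddomorphisms is discussed in Section~\ref{sec:odd}. The sufficiency half of Theorem~\ref{thm:main} combines known arguments; the new part is necessity.

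\section{Preliminaries and problem setup}
\label{sec:prelim}

We use the setting of \cite{source}. A MILP has the form
\[
\min_{x\in\bR^n} c^\top x\quad\textup{s.t.}\quad Ax\circ b,\quad l\le x\le u,\quad x_j\in\bZ\ \ (j\in I),
\]
with $A\in\bR^{m\times n}$ and $\circ\in\{\le,=,\ge\}^m$. It is an \emph{unweighted set cover} instance if all variables are binary with cost $1$ and each row says that a sum of variables is at least $1$. It is an \emph{unweighted vertex cover} instance if moreover each row has two variables.

\medskip
\paragraph{\textbf{MILP-graphs}}
The graph $G$ of a MILP has node set $U=V\sqcup W$, where $V$ indexes the rows and $W$ the variables. The feature $\xi_i$ of a row consists of its sense and right-hand side. The feature $\xi_j$ of a variable consists of its cost, bounds and integrality flag. Edge weights form a symmetric $U\times U$ matrix $M$, with $M_{ij}=A_{ij}$ for $i\in V$, $j\in W$, and zeros within $V$ and within $W$. The space $\calG_{m,n}$ of these graphs is a finite disjoint union of Euclidean spaces.

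\medskip
\paragraph{\textbf{MP-GNNs}}
An MP-GNN computes an initial state $s_u$ from the feature of each node $u$. It then applies finitely many updates
\[
s_u\ \leftarrow\ p\Big(s_u,\sum_{u'\in U}f(s_{u'},M_{uu'})\Big),\qquad f(\cdot,0)=0,
\]
where $p$ and $f$ may depend on the layer and on the side of $u$. The output at $j\in W$ is a function of $s_j$ and the sums of the states over $V$ and over $W$. All these functions are continuous.

\medskip
\paragraph{\textbf{SB scores}}
Suppose that the LP relaxation is feasible and bounded, and let $x^*$ be its optimal solution of least $\ell_2$-norm. The \emph{down gain} and \emph{up gain} of $j\in I$ are the increases in the optimal value caused by imposing $x_j\le\lfloor x_j^*\rfloor$ and $x_j\ge\lceil x_j^*\rceil$, respectively. The score $\SB(G)_j$ is their product. It is $0$ for $j\notin I$.

\medskip
\paragraph{\textbf{Minors}}
A \emph{model} of a graph $F$ in a graph $H$ assigns disjoint connected \emph{branch sets} in $H$ to the vertices of $F$, so that adjacent vertices receive adjacent sets. If a model exists, $F$ is a \emph{minor} of $H$. A class is \emph{minor-closed} if it contains all minors of its members.

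\section{Imitating strong branching by counting patterns}
\label{sec:patterns}

\begin{definition}[Pattern counts]
A \emph{pattern} is a connected simple graph $H$ with a root $r$, a continuous function $\alpha_x$ of node features for each vertex $x$, and a continuous function $\beta_e:\bR\to\bR$ with $\beta_e(0)=0$ for each edge $e$. Its \emph{count} at a node $u$ of $G$ is
\[
\sum_{\substack{\varphi:V(H)\to U\\ \varphi(r)=u}}\ \prod_{x\in V(H)}\alpha_x(\xi_{\varphi(x)})\prod_{xy\in E(H)}\beta_{xy}(M_{\varphi(x)\varphi(y)}).
\]
For a graph class $\calH$, an \emph{$\calH$-GNN} is an MP-GNN whose node features are extended by the counts of finitely many patterns with underlying graphs in $\calH$.
\end{definition}

This is the weighted form of the model in \cite{barcelo}. There is no limit on the depth, the width, or the number and size of the patterns. Question \eqref{question} is made precise by the approximation property used in \cite{source}.

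\begin{definition}[Representing SB]
We say that $\calH$-GNNs \emph{represent SB} on a set $\mathcal S$ of MILPs if the following holds for all $m,n$. For every Borel regular probability measure $\bP$ on $\calG_{m,n}$ that is concentrated on instances of $\mathcal S$ with $\SB(G)\in\bR^n$, and for all $\varepsilon,\delta>0$, some $\calH$-GNN $\Phi$ satisfies
\[
\bP\big[\|\Phi(G)-\SB(G)\|\le\delta\big]\ge1-\varepsilon .
\]
\end{definition}

\section{Main results}
\label{sec:main}

\begin{theorem}\label{thm:main}
For a minor-closed class $\calH$, the following are equivalent.
\begin{enumerate}[(a)]
\item $\calH$ contains every apex forest.
\item $\calH$-GNNs represent SB on all MILPs.
\item $\calH$-GNNs represent SB on unweighted vertex cover instances.
\end{enumerate}
\end{theorem}

Clearly (b) implies (c). The next two subsections give the other implications.

\subsection{Apex forests are enough to represent SB}

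\begin{theorem}\label{thm:upper}
If $\calH$ contains every apex forest, then $\calH$-GNNs represent SB on all MILPs.
\end{theorem}

The counts of apex forests at a variable determine the result of color refinement with that variable marked \cite{zhang}, and this result determines its score \cite{source,zwl}. Appendix~\ref{app:upper} gives the details for weighted graphs and general distributions.

\subsection{No apex forest can be excluded}
\label{sec:counter}

\begin{theorem}\label{thm:counter}
Let $F$ be an apex forest, and let $\calH$ be the class of all graphs with no $F$ minor. For each item below there are two MILPs $G_0,G_1$ of the same size that satisfy it, such that $\Phi(G_0)=\Phi(G_1)$ for every $\calH$-GNN $\Phi$.
\begin{enumerate}[(a)]
\item Both are unweighted set cover instances with two or three variables per row, $\SB(G_0)=0$, and $\SB(G_1)\ne0$.
\item Both are unweighted vertex cover instances, each relaxation has the unique optimum $(\frac12,\dots,\frac12)$, and $\|\SB(G_0)-\SB(G_1)\|$ exceeds any prescribed number.
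\end{enumerate}
\end{theorem}

All scores here are finite: every row has at least two variables, so both branches are always feasible. A minor-closed class that omits $F$ has no member with an $F$ minor. The uniform distribution on the pair in Theorem~\ref{thm:counter}(b) therefore proves that (c) implies (a) in Theorem~\ref{thm:main}. Since the optimum in that pair is unique, the failure does not depend on the least-norm convention.

We now describe the set cover pair. Let $B(\Delta,\ell)$ consist of a complete $\Delta$-ary tree $T$ with $\ell$ levels and root $o$, together with an \emph{apex} $a$ joined to all leaves. It is $2$-connected when $\Delta,\ell\ge2$.

Take $B=B(2,d)$ with $d\ge2$. For a vertex $w$ of $B$, let $E(w)$ be the set of edges at $w$, and put
\[
\Gamma_w=\Big\{g\in\bF_2^{E(w)}:\ \sum_e g_e=0\Big\}.
\]
For $w\in T$, let $\In(w)$ consist of the edges to its children, or of the edge to $a$ if $w$ is a leaf. For $w\in T\setminus\{o\}$, let $\Out(w)$ be the edge to its parent. Write $\In(o)=\{e^\circ,e^*\}$.

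The variables are $x_{e,s}$ and $y_{e,s}$ for $e\in E(B)$ and $s\in\bF_2$, $z_g$ for $g\in\Gamma_a$, and $f_0,f_1$. For $\theta\in\bF_2$, the instance $G_\theta$ has the following rows, each listed once:
\begin{align}
&x_{e,s}+y_{e,s}\ge1,\qquad z_g+z_{g+\mathbf 1}\ge1,\qquad f_0+f_1\ge1,\label{S1}\\
&z_g+x_{e,g_e}\ge1 &&(g\in\Gamma_a,\ e\in E(a)),\label{S2}\\
&x_{\Out(w),\,g_{\Out(w)}}+\sum_{e\in\In(w)}y_{e,g_e}\ge1 &&(w\in T\setminus\{o\},\ g\in\Gamma_w),\label{S3}\\
&f_k+y_{e^\circ,s}+y_{e^*,s+1+\theta}\ge1 &&(k,s\in\bF_2).\label{S4}
\end{align}
The all-one vector $\mathbf 1$ lies in $\Gamma_a$ because the number of leaves is even. Setting $z_g=0$ feeds the bits of $g$ into a tree of parity gates. The two halves of $g$ have equal parity, and \eqref{S4} charges for this exactly when $\theta=1$. Appendix~\ref{app:counter} verifies this and constructs the vertex cover pair. It also proves the following consequence.

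\begin{corollary}\label{cor:guess}
Let $\calH$ be as in Theorem~\ref{thm:counter}. For every $K$ there are $K$ unweighted set cover instances on which each $\calH$-GNN has a common output, and whose SB vectors are nonzero with pairwise disjoint supports. Under the uniform distribution on them, any rule that selects a variable from the network output finds a positive score with probability at most $1/K$.
\end{corollary}

\subsection{Oddomorphisms force apex-forest minors}
\label{sec:odd}

The difficulty in Theorem~\ref{thm:counter} is that a single pair must defeat all $F$-minor-free patterns, however large. The patterns that can detect $\theta$ are controlled by the following notion.

\begin{definition}[Roberson \cite{roberson}]
Let $\tau:H\to B$ be a graph homomorphism, and call the image of a vertex or edge its \emph{type}. A vertex $x$ is \emph{odd} (respectively, \emph{even}) if, for every edge $e$ at $\tau(x)$, it meets an odd (respectively, even) number of edges of type $e$. The map $\tau$ is an \emph{oddomorphism} if every vertex is odd or even, and the number of odd vertices of each type is odd.
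\end{definition}

\begin{theorem}\label{thm:odd}
For every apex forest $F$ there is $d\ge2$ such that every graph with an oddomorphism to $B(2,d)$ has $F$ as a minor.
\end{theorem}

Roberson asked whether an oddomorphism to a connected graph $B$ always forces $B$ as a minor. Kristj\'ansson showed that it does not; see \cite[Section 1.3]{ns}. Oddomorphisms are known to preserve planarity, outerplanarity, and upper bounds on treewidth, pathwidth and feedback vertex number \cite{roberson,ns}. Recent work treats clique minors \cite{weak} and $K_{2,t}$ minors \cite{k2t}. The latter is closest to our theorem, since $K_{2,t}=B(t,2)$. The treewidth and pathwidth theorems do not give Theorem~\ref{thm:odd}: our targets have treewidth two, and graphs excluding an apex forest can have unbounded pathwidth.

The proof is in Appendix~\ref{app:odd}. Its main obstacle is that $H$ may have many vertices above the apex, each shared by many subtrees. We cut the tree at its middle level and extract many disjoint pieces that lie between the same two connected sets. Each piece inherits an oddomorphism for a tree of half the depth. We cannot control which way a piece faces, so the induction builds a series-parallel minor with arbitrary orientations. We then show that every deep graph of this kind contains $F$.

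\subsection{Practical insights}

Theorem~\ref{thm:counter} gives a simple test for a proposed family of structural features: it is insufficient if its patterns exclude one apex forest as a minor. This rules out every finite list of patterns, all outerplanar patterns, and all patterns of bounded pathwidth or treedepth. The last two families can include cliques of any fixed size, so high order alone does not help.

Combining such families does not help either. Finitely many apex forests are subgraphs of a single apex forest. By Theorem~\ref{thm:main}, if a finite union of minor-closed classes suffices for SB, then one of the classes already suffices.

\section{A small instance}
\label{sec:small}

For $d=3$, the instances \eqref{S1}--\eqref{S4} have $50$ variables and $77$ rows. Let $D$ be the degree matrix of the MILP-graph. Let the encoding $\eta(u,u')$ of a pair of nodes contain all of the following:
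\begin{itemize}
\item the $(u,u')$ entries of all products of $M$, $D^{1/2}$ and $D^{-1/2}$, including the identity and the random-walk matrices of every length;
\item the shortest-path distance and the resistance distance;
\item the eigenvalues of the adjacency, Laplacian and normalized Laplacian matrices, each with the $(u,u')$ entry of the projection onto its eigenspace.
\end{itemize}
By a \emph{transformer with encoding $\eta$} we mean any model that starts from the node features and repeatedly replaces the state $s_u$ by a function of the multiset $\{\!\{(s_{u'},\eta(u,u')):u'\in U\}\!\}$. Its output consists of the final states.

\begin{proposition}\label{prop:small}
For $d=3$, we have $\SB(G_0)=0$, while the eight variables $z_g$ have positive scores in $G_1$. Every transformer with encoding $\eta$ has the same output on $G_0$ and $G_1$.
\end{proposition}

The proof, in Appendix~\ref{app:small}, does not need Theorem~\ref{thm:odd}.

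\section{Conclusion}

The apex forests form the unique smallest minor-closed class of patterns whose counts represent strong branching. This holds both for general MILPs and for unweighted vertex cover. For classes that are not minor-closed we obtain a necessary condition, namely that every apex forest occurs as a minor. The lower bounds are worst-case statements, and they do not cover models that break symmetry with random features or identifiers. Our general instances also grow very quickly with $F$. It would be useful to know how large the patterns must be for instances with $n$ variables.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

\begin{lemma}\label{lem:sep}
Let $G,\bar G$ have finite SB scores. If every pattern whose graph is an apex forest has the same count at the variable $j$ of $G$ and at the variable $\bar\jmath$ of $\bar G$, then $\SB(G)_j=\SB(\bar G)_{\bar\jmath}$.
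\end{lemma}

\begin{proof}
Mark $j$ and $\bar\jmath$, and run color refinement on the disjoint union of the two graphs. The initial color of a node is its feature and its mark. Each round appends the multiset of pairs (color of a neighbor, edge weight).

On this finite graph, the indicator of any color is a linear combination of counts of rooted trees, where some tree vertices may be required to map to a marked node. This is clear for the initial colors. A later indicator is, by interpolation, a polynomial in the previous indicators and in the numbers of neighbors with a given color and weight. Such a number is obtained by attaching a new root, and products are obtained by gluing trees at their roots. The claim follows by induction.

Evaluate such a tree count at a marked node. The vertices required to map to a marked node can then be identified with the root. If this creates a loop, the count is zero. Otherwise, merging parallel edges and multiplying their functions gives a pattern that becomes a forest when its root is deleted. Hence $j$ and $\bar\jmath$ have the same stable color.

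The relaxation and its least-norm optimum split over connected components, so we may replace $G,\bar G$ by the components of $j,\bar\jmath$. Let $n_c,\bar n_c$ be their numbers of nodes of stable color $c$. Let $d_{cc'}$ be the number of neighbors of color $c'$ of a node of color $c$. Then $n_cd_{cc'}=n_{c'}d_{c'c}$, and likewise for $\bar n$. The marked color occurs once in each graph, so connectivity gives $n_c=\bar n_c$ for all $c$.

We finish with the averaging argument of \cite{lp}. Give the two marked variables any common bounds. Take a feasible point of either relaxation and average it over each color class. At the averaged point, a row of color $c$ in either instance has the average of the original values of the rows of color $c$. So this point is feasible for both instances, with the same cost and no larger norm. Thus the optimal values agree, and the least-norm optima agree at the marked variables. Apply this first to the original bounds and then to the two branches.
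\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The map $\SB$ is Borel measurable where it is finite \cite[Appendix A]{source}. By Lusin's theorem, it is finite and continuous on a compact set $X$ with $\bP[X]\ge1-\varepsilon$. The counts of apex forests are continuous on $X\times W$. By Lemma~\ref{lem:sep}, they separate any two points separated by $(G,j)\mapsto\SB(G)_j$. Apply the Stone--Weierstrass theorem on the quotient of $X\times W$ by equality of all these counts. It shows that $\SB(G)_j$ is a uniform limit of polynomials in finitely many counts at $j$. Each such polynomial is computed by an $\calH$-GNN.
\end{proof}

\section{Proof of Theorem~\ref{thm:counter}}
\label{app:counter}

Throughout this section $B=B(2,d)$ with $d\ge2$. The \emph{upper end} of an edge $e\in\In(w)$ is $w$, and its other end is its \emph{lower end}. The \emph{cycle space} consists of the vectors in $\bF_2^{E(B)}$ whose restriction to each $E(w)$ lies in $\Gamma_w$. Any two edges at $w$ lie on a common cycle, so every element of $\Gamma_w$ extends to the cycle space. For $g\in\Gamma_a$ the extension is unique, and we denote it by $\hat g$. Note that $\hat g_{e^\circ}=\hat g_{e^*}$.

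\subsection{The scores of the set cover pair}
\label{app:setcover}

The pairs in \eqref{S1} partition the $n$ variables, and the all-$\frac12$ vector is feasible. So both relaxations have value $n/2$, and a feasible point is optimal exactly when all rows \eqref{S1} are tight. The least-norm optimum is the all-$\frac12$ vector.

Let $\theta=0$. For $g\in\Gamma_a$, set
\[
z_g=0,\qquad z_{g+\mathbf 1}=1,\qquad x_{e,\hat g_e}=1,\quad y_{e,\hat g_e}=0\quad(e\in E(B)),
\]
and set all other variables to $\frac12$. The rows \eqref{S1} are tight and the rows \eqref{S2} hold. In a row \eqref{S3}, the $x$-term is at least $\frac12$, and it equals $1$ if all the $y$-terms vanish. In a row \eqref{S4}, one $y$-term equals $\frac12$ because $\hat g_{e^\circ}=\hat g_{e^*}$. So this point is optimal.

Every pair $(e,s)$ equals $(e,\hat g_e)$ for some $g$. Hence every $x$-, $y$- and $z$-variable has a branch with zero gain. The same holds for $f_0$ and $f_1$, since the point with $f_0=0$, $f_1=1$ and all other variables $\frac12$ is optimal. Therefore $\SB(G_0)=0$.

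Let $\theta=1$, and suppose that an optimal point has $z_g=0$. By \eqref{S2}, \eqref{S3} and the tightness of \eqref{S1}, induction up the tree gives $x_{e,\hat g_e}=1$ and $y_{e,\hat g_e}=0$ for every $e$. Then \eqref{S4} forces $f_0=f_1=1$, contradicting tightness. An optimal point with $z_g=1$ would have $z_{g+\mathbf1}=0$, which is impossible for the same reason. So both gains of every $z_g$ are positive in $G_1$.

\subsection{The vertex cover pair}
\label{app:vc}

Give the leaves of $T$ height $1$ and the root height $d$. The height of an edge is the height of its upper end. Fix an integer $\Lambda\ge|\Gamma_a|$ and put $\pi_k=5^{d-k}\Lambda$. The graph $X_\theta$ consists of:
\begin{itemize}
\item a clique $C_{e,s}$ of size $4\pi_k$, for each edge $e$ of height $k$ and each $s\in\bF_2$;
\item an independent set $L_{w,g}$ of size $\pi_k$, for each $w\in T$ of height $k$ and each $g\in\Gamma_w$;
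\item a singleton $L_{a,g}$, for each $g\in\Gamma_a$.
\end{itemize}
For each $e\in E(w)$, join $L_{w,g}$ completely to $C_{e,g_e}$, with one exception: for $(w,e)=(o,e^*)$, use $C_{e^*,g_{e^*}+\theta}$ instead. In this subsection $G_\theta$ is the vertex cover instance of $X_\theta$, and $n$ is its number of variables.

The extreme points of a vertex cover relaxation lie in $\{0,\frac12,1\}^n$ \cite{nt}. The zeros of such a point form an independent set $I$, whose neighborhood $N(I)$ must have value $1$. So the optimal value is
\begin{equation}\label{eq:surplus}
\frac n2+\frac12\min_{I\text{ independent}}\big(|N(I)|-|I|\big).
\end{equation}
Imposing $x_j=0$ restricts the minimum to sets containing $j$.

All vertices of a clique $C_{e,s}$ have the same closed neighborhood. If $I$ contains one of them, removing it from $I$ lowers $|N(I)|$ by at least $3$. So minimizers contain no clique vertex, also when they are required to contain a singleton $L_{a,g}$.

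For a set $S$ of cliques, call $L_{w,g}$ \emph{active} if all cliques joined to it belong to $S$. Let $\sigma_\theta(S)$ be the total size of the cliques in $S$ minus the total size of the active sets. Passing from $I$ to the cliques adjacent to it, and from $S$ to the union of its active sets, shows that the minimum in \eqref{eq:surplus} equals $\min_{S\supseteq S^0}\sigma_\theta(S)$. Here $S^0=\emptyset$ for the original relaxation, and $S^0=\{C_{e,g_e}:e\in E(a)\}$ for the down branch at $L_{a,g}$.

Let $S$ be a minimizer, and let $C_{e,s}\in S\setminus S^0$ have height $k$. Deleting this clique saves $4\pi_k$. It deactivates sets of total size at most $2\pi_k$ at the upper end of $e$. If the lower end is $a$, the further loss is at most $|\Gamma_a|\le\pi_k$, contrary to minimality. So the lower end is some $w\in T$, and $C_{e,s}$ must be joined to an active set $L_{w,g'}$. By induction on the height, $S=\emptyset$ in the first case, and
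\[
S\subseteq S_g:=\{C_{e,\hat g_e}:e\in E(B)\}
\]
in the second.

In the second case $S=S_g$. Otherwise take a missing clique of least height $k\ge2$. Adding it costs $4\pi_k$ and activates a set of size $\pi_{k-1}=5\pi_k$, again contrary to minimality.

The first case shows that $I=\emptyset$ is the only minimizer in \eqref{eq:surplus}. Hence the all-$\frac12$ vector is the unique optimum. Now let $j$ be the vertex of $L_{a,g}$. Setting $x_j=1$ leaves the relaxation for $X_\theta-j$. Its value is $(n-1)/2$, because clique vertices can be removed from $I$ as before, and the remaining independent sets have unchanged neighborhoods. So the up gain of $j$ is $\frac12$.

The down gain of $j$ is $\frac12\sigma_\theta(S_g)$. The set $S_g$ activates one set $L_{o,g'}$ if $\theta=0$ and none if $\theta=1$. Its other active sets do not depend on $\theta$. Since $\pi_d=\Lambda$,
\[
\SB(G_1)_j-\SB(G_0)_j=\Lambda/4 ,
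\]
and $\Lambda$ can be arbitrarily large.

\subsection{The outputs of the networks}

In both pairs, $G_0$ and $G_1$ have the same nodes and features. We partition the nodes into sets $U_w$, $w\in V(B)$, as follows.

In the set cover pair, $x_{e,s}$, $y_{e,s}$ and their row in \eqref{S1} go to the lower end of $e$. The $z$-variables and all rows containing them go to $a$. A row \eqref{S3} goes to $w$. The $f$-variables and all rows containing them go to $o$, with the rows \eqref{S4} indexed by $k$ and $(s,s)\in\Gamma_o$.

In the vertex cover pair, a clique $C_{e,s}$ and its internal rows go to the lower end of $e$. A set $L_{w,g}$ and all rows meeting it go to $w$. Such a row is indexed by $g$, the edge $e$, and the positions of its two variables within their sets.

An element $\gamma\in\Gamma_w$ acts on $U_w$ by sending indices $(e,s)$ to $(e,s+\gamma_e)$ and indices $g$ to $g+\gamma$. This action preserves features. Let $M^\theta$ be the weight matrix of $G_\theta$. For $u\in U_w$, $u'\in U_{w'}$, $\gamma\in\Gamma_w$ and $\gamma'\in\Gamma_{w'}$, the definitions give:
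\begin{enumerate}[(i)]
\item $M^\theta_{uu'}=0$ if $w,w'$ are distinct and nonadjacent;
\item $M^\theta_{\gamma u,\gamma u'}=M^0_{uu'}$ if $w=w'$;
\item $M^\theta_{\gamma u,\gamma'u'}=M^0_{uu'}$ if $e=ww'$ is an edge and $\gamma_e+\gamma'_e=\theta\cdot[e=e^*]$.
\end{enumerate}
An \emph{orbit} means an orbit of some $\Gamma_w$ on $U_w$. The next lemma adapts the linear-algebra argument of \cite[Section 3]{roberson}.

\begin{lemma}\label{lem:twist}
Let $H$ be a connected graph with root $r$, no minor of which has an oddomorphism to $B$. For $\varphi:V(H)\to U$, let $\Psi^\theta(\varphi)$ be a fixed function of the orbits of the nodes $\varphi(x)$ and the weights $M^\theta_{\varphi(x)\varphi(y)}$, $xy\in E(H)$. Suppose that it vanishes whenever one of these weights is zero. Then $\sum_{\varphi(r)=u}\Psi^\theta(\varphi)$ is independent of $\theta$ and depends only on the orbit of $u$.
\end{lemma}

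\begin{proof}
Group the maps $\varphi$ by the map $\tau$ with $\varphi(x)\in U_{\tau(x)}$. By (i), we need only consider $\tau$ that send adjacent vertices to equal or adjacent vertices. Fix such a $\tau$. Contract the edges whose ends have equal images, and merge parallel edges. This gives a minor $H'$ and a homomorphism $\tau:H'\to B$. Consider the following system over $\bF_2$ in unknowns $\gamma^x_e$, where $e\in E(\tau(x))$:
\[
\sum_e\gamma^x_e=0\quad(x\in V(H')),\qquad
\gamma^x_e+\gamma^y_e=[e=e^*]\quad(xy\in E(H')\text{ of type }e).
\]

Suppose that it is inconsistent. Then the equations of some vertex set $O$ and some edge set $E'$ sum to $0=1$. In the graph $(V(H'),E')$, the vertices of $O$ are odd, all others are even, and the number of edges of type $e^*$ is odd. The number of edges of type $ww'$ has the same parity as the number of odd vertices of type $w$. Since $B$ is connected, all these numbers are odd. This is an oddomorphism from a minor of $H$, a contradiction.

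So a solution exists, and we pull it back to $H$. Adding the restrictions of one element of the cycle space gives another solution, so we may assume $\gamma^r=0$. The map $\varphi\mapsto(x\mapsto\gamma^x\varphi(x))$ permutes the maps with the given $\tau$ and with $\varphi(r)=u$. It preserves orbits, and by (ii) and (iii) it takes weights in $G_0$ to equal weights in $G_1$. The two sums are therefore equal.

Finally, by (i)--(iii) with $\theta=0$, the cycle space acts by automorphisms of $G_0$. It preserves each orbit and is transitive on it, which proves the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Choose $d$ by Theorem~\ref{thm:odd}. Lemma~\ref{lem:twist} then applies to all connected graphs in $\calH$. So the extended features of an $\calH$-GNN are the same function of the orbit in $G_0$ and in $G_1$. The lemma also applies to a single edge, because oddomorphisms are surjective. It follows that each message-passing layer preserves this property of the states. The outputs therefore agree. The scores were compared in Sections~\ref{app:setcover} and~\ref{app:vc}.
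\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:guess}]
Use the set cover pair. Let the $k$th instance be a disjoint union of $K$ blocks, of which the $k$th is $G_1$ and the others are $G_0$. Its SB vector is nonzero and supported in the $k$th block. Pattern counts and messages stay within blocks. Hence all states, and therefore all outputs, are independent of $k$.
\end{proof}

\section{Proof of Theorem~\ref{thm:odd}}
\label{app:odd}

We use one known fact, due to Roberson \cite{roberson}; see \cite[Lemma 2.8(c)]{ns}.

\begin{lemma}\label{lem:descend}
If $H$ has an oddomorphism to $B$, and $B'$ is a minor of $B$, then some minor of $H$ has an oddomorphism to $B'$.
\end{lemma}

Call a vertex \emph{balanced} if it is odd or even. Suppose that $B$ is connected and all vertices of $H$ are balanced. As in Lemma~\ref{lem:twist}, the numbers of edges of each type and of odd vertices of each type then all have the same parity. To obtain an oddomorphism, it suffices that one of them is odd.

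The following reduction is also known (compare \cite[Lemma 1.11]{ns}). We include its short proof.

\begin{lemma}\label{lem:block}
An oddomorphism from $H$ to a $2$-connected graph $B$ restricts to an oddomorphism on some $2$-connected subgraph of $H$.
\end{lemma}

\begin{proof}
Replace $H$ by a minimal subgraph on which the map is an oddomorphism. It has at least three vertices. If it is not $2$-connected, it is the union of two edge-disjoint proper subgraphs $H_1,H_2$ sharing at most one vertex. Every unshared vertex is balanced in its subgraph.

Suppose that $x$ is shared and has type $w$. Let $p_i(e)$ be the parity of the number of edges of type $e$ in $H_i$. It is constant on $E(w')$ for each $w'\ne w$. Since $B-w$ is connected, $p_i$ is constant on all edges. The other vertices of type $w$ are balanced in $H_i$, so $x$ is too.

Thus all vertices of $H_1$ and $H_2$ are balanced. One of these graphs has an odd number of edges of a given type, which contradicts minimality.
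\end{proof}

\subsection{A family of series-parallel graphs}

For $q\ge2$ we define classes of graphs with two unordered \emph{terminals}.
\begin{itemize}
\item $\calP(0,q)$ consists of the path with two edges, with its ends as terminals.
\item A member of $\calQ(h,q)$ is obtained by gluing $q$ members of $\calP(h-1,q)$ in parallel. We call these its \emph{rungs}, and we call its terminals \emph{poles}.
\item A member of $\calP(h,q)$ is obtained from a member of $\calQ(h,q)$ by attaching a pendant vertex to one pole. The new vertex replaces that pole as a terminal.
\end{itemize}
The following properties of $P\in\calP(h,q)$ hold by induction. Its terminals are nonadjacent. Its \emph{interior}, obtained by deleting the terminals, is connected and adjacent to both. Every vertex lies on a path between the terminals. For $2\le q'\le q$, it has a subgraph in $\calP(h,q')$ with the same terminals. The third property implies that every member of $\calQ(h,q)$ is $2$-connected.

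\begin{lemma}\label{lem:extract}
Every apex forest $F$ is a minor of $B(2,k+1)$ for all large $k$. For such $k$, it is a minor of every member of $\calP(2k,2)$.
\end{lemma}

\begin{proof}
Every rooted tree has a model in each sufficiently deep complete binary tree in which all branch sets contain leaves. Indeed, represent the root by the leftmost root-to-leaf path, and place its subtrees recursively in deep subtrees hanging from that path. The apex is adjacent to all these branch sets. This proves the first assertion.

Let $B_k^+(s,t)$ be $B(2,k+1)$ with apex $t$ and with a pendant vertex $s$ at the root. We claim that every $P\in\calP(k+k',2)$ with terminals $s,t$ has a model of $B_k^+(s,t)$ or of $B_{k'}^+(t,s)$, with $s$ and $t$ in their own branch sets.

If $k=0$ or $k'=0$, contract the interior. Otherwise, by symmetry, let $s$ be the pendant terminal, with neighbor $v$. By induction, each of the two rungs has a model of $B_{k-1}^+(v,t)$ or of $B_{k'}^+(t,v)$. If either rung has the second model, contract $sv$. If both have the first, they combine with $sv$ to give $B_k^+(s,t)$. Taking $k'=k$ proves the lemma.
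\end{proof}

\begin{lemma}\label{lem:color}
Let $P\in\calP(h,q')$ with $q'\ge2q$, and color the edges at one terminal with two colors. Then $P$ has a subgraph in $\calP(h,q)$, with the same terminals, whose edges at that terminal all have one color.
\end{lemma}

\begin{proof}
If the terminal has degree one, any such subgraph works. Otherwise it is a pole of the $q'$ rungs. Apply induction to each rung, and keep $q$ rungs that yield the same color.
\end{proof}

\begin{lemma}\label{lem:attach}
Let $s,t$ be distinct vertices of a $2$-connected graph $J$. Suppose that $J$ has a model of some $Q\in\calQ(h,2q+2)$ in which the branch set of one pole avoids $s$ and $t$. Then $J$ has a model of a member of $\calP(h,q)$ with $s$ in the branch set of one terminal and $t$ in that of the other.
\end{lemma}

\begin{proof}
For each edge of $Q$, choose an edge of $J$ between the corresponding branch sets, and call it a \emph{link}. Shrink each branch set to a minimal tree containing its ends of links. Let $Z$ be the union of these trees and the links. Let $R,R'$ be the trees of the poles, where $s,t\notin R$.

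The graph $Z$ is $2$-connected. Indeed, after deleting a vertex from one tree, the other trees remain connected to each other because $Q$ is $2$-connected. Each remaining part of the first tree contains a leaf of that tree, and hence an end of a link. The same argument applies to the graph $Z'$ obtained by contracting $R$ and $R'$.

By Menger's theorem there are disjoint paths $S_1,S_2$ from $\{s,t\}$ to $Z$, possibly trivial, that meet $Z$ only in their ends $x_1,x_2$.

\emph{Case 1: $x_1,x_2$ do not lie in the same pole tree.} They are distinct in $Z'$, so $Z'$ has disjoint paths from them to the two poles. Each of these paths meets the interior of at most one rung. Extending $S_1,S_2$ along them gives disjoint paths from $\{s,t\}$ to $R$ and to $R'$ that meet $R\cup R'$ only at their last vertices. Add the path ending in $R'$ to $R'$. The other path without its last vertex is nonempty, since $s,t\notin R$, and it serves as the pendant terminal. Keep $q$ untouched rungs and reduce each to a member of $\calP(h-1,q)$.

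\emph{Case 2: $x_1,x_2$ lie in the same pole tree $D$.} Delete an edge of $D$ to split it into trees $D_1\ni x_1$ and $D_2\ni x_2$. Each contains an end of a link. Reserve one rung linked to $D_1$ and one linked to $D_2$, possibly the same rung. Color the links at $D$ by the part that they meet.

Apply Lemma~\ref{lem:color} to $2q$ unreserved rungs. After exchanging the indices if necessary, we obtain $q$ members of $\calP(h-1,q)$ whose links at $D$ all meet $D_1$. Let $Y$ be the union of the interior branch sets of the reserved rung linked to $D_2$. It is connected, and it is adjacent to $D_2$ and to the other pole tree.

If $D=R$, use the poles $D_1$ and $R'\cup Y\cup D_2\cup S_2$, with the nonempty path $S_1-x_1$ as the pendant terminal. If $D=R'$, use the poles $R$ and $D_1\cup S_1$, with $Y\cup D_2\cup S_2$ as the pendant terminal.
\end{proof}

\subsection{The induction}

Put $\ell_h=2^{h+1}-1$, so that $\ell_0=1$ and $\ell_h=2\ell_{h-1}+1$. Let $\operatorname{Ram}(p,k)$ be the Ramsey number: every graph with at least this many vertices has a clique of size $p$ or an independent set of size $k$.

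\begin{proposition}\label{prop:induction}
Let $h\ge1$, $p,q\ge2$ and $\Delta\ge\operatorname{Ram}\big(p,2^{h-1}(q+2)\big)$. Suppose that $H$ has no $K_p$ minor and has an oddomorphism to $B=B(\Delta,\ell_h)$. For every vertex $z$ of type $a$, the graph $H$ has a model of a member of $\calQ(h,q)$ in which the branch set of one pole avoids $z$.
\end{proposition}

\begin{proof}
We use induction on $h$. By Lemma~\ref{lem:block}, we may assume that $H$ is $2$-connected. If $z$ is lost in this reduction, it is avoided automatically. For a vertex set $X$, let $\nu_w(X)\in\bF_2$ be the parity of the number of odd vertices of $H$ that have type $w$ and lie in $X$.

Put $\ell=\ell_{h-1}$. Call the root $o$ and the next $\ell$ levels of $T$ \emph{high}, and call the last $\ell$ levels \emph{low}. Let $T_1,\dots,T_\Delta$ be the subtrees at the children of $o$. For each $i$, fix a path $P_i$ in $B$ that descends from $o$ through $T_i$ to a leaf and then ends at $a$. Let $m_i=w_iw_i'$ be its edge with $w_i$ high and $w_i'$ low.

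\medskip
\noindent\textbf{Step 1: the first pole.}
In the subgraph of $H$ induced by the vertices of high type, choose a component $R$ with $\nu_o(R)=1$. Call the vertices of types $o$ and $a$ \emph{hubs}. Every edge leaving $R$ goes from the last high level to the first low level. In particular, no hub outside $R$ is adjacent to $R$.

A \emph{cell} is a component of the graph obtained from $H$ by deleting $R$ and all hubs. The types in a cell lie in a single $T_i$, and we call $i$ its \emph{index}. A cell of index $i$ is \emph{odd} if it has an odd number of edges of type $m_i$ to $R$.

The total number of odd hubs is even, and $R$ contains an odd number of them. Delete $R$ and all odd cells from $H$. Some component $X$ of the remaining graph contains an odd number of odd hubs.

We claim that $X$ is adjacent to an odd cell $b_i$ of each index $i$. Consider the edges whose types lie on $P_i$. An odd hub meets an odd number of them, and every other vertex meets an even number. So an odd number of them leave $X$. Those that go to $R$ have type $m_i$. They start in cells of index $i$ that are not odd and lie wholly in $X$, so their number is even. Hence at least one of the edges goes to an odd cell, and this cell has index $i$.

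\medskip
\noindent\textbf{Step 2: the second pole.}
The cells $b_1,\dots,b_\Delta$ are pairwise nonadjacent, and each is adjacent to both $R$ and $X$. Let $X'$ be the component of $H-R-\bigcup_ib_i$ containing $X$, and let $\calC$ be the set of its other components.

For each member of $\calC$ adjacent to at least two of the cells $b_i$, choose two such indices and join them by an edge. The resulting graph on $\{1,\dots,\Delta\}$ is a minor of $H$. It has no clique of size $p$, so it has an independent set $I$ of size $q+1$.

For $i\in I$, let $N_i$ be the union of $b_i$ and all members of $\calC$ that are adjacent to $b_i$ and to no other $b_j$. Let $Y$ be the union of $X'$, the cells $b_j$ with $j\notin I$, and all members of $\calC$ adjacent to one of these cells. The sets $R$, $Y$ and $N_i$ are connected and pairwise disjoint.

Consider a member of $\calC$ that is adjacent to $b_i$, where $i\in I$, but is not contained in $N_i$. Its chosen pair of indices is not contained in $I$, so it lies in $Y$. Consequently, \emph{all neighbors of $N_i$ lie in $R\cup Y$, and $N_i$ is adjacent to both $R$ and $Y$.}

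Keep $q$ of the sets $N_i$ that avoid $z$. If $h=1$, these sets together with $R$ and $Y$ form the required model, since $z\notin R$. From now on let $h\ge2$, and fix one of the kept indices $i$.

\medskip
\noindent\textbf{Step 3: half of the tree survives in $b_i$.}
Count the edges of type $m_i$ at the vertices of $b_i$. An edge inside $b_i$ is counted twice, and every other such edge goes to $R$. Since $b_i$ is odd,
\[
\nu_{w_i}(b_i)+\nu_{w_i'}(b_i)=1 .
\]
If the first term is $1$, let $T'$ be the high part of $T_i$. Otherwise let $T'$ be the subtree rooted at $w_i'$. In both cases $T'$ is a complete $\Delta$-ary tree with $\ell$ levels, and $B-T'$ is connected.

Consider the subgraph of $H$ induced by the vertices with types in $T'$. Each of its components has no hubs, and it is either contained in $R$ or disjoint from $R$. So it is either contained in $b_i$ or disjoint from $b_i$. Hence one such component $C\subseteq b_i$ has $\nu_w(C)=1$ for some $w\in T'$.

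For each leaf $v$ of $T'$, choose an edge $e_v$ of $B$ from $v$ to one of its children in $T$, or to $a$ if $v$ is a leaf of $T$. We claim the following for every component $D$ of $H-C$:
\begin{equation}\label{eq:balance}
\text{the parity of the number of $C$--$D$ edges of type $e_v$ does not depend on $v$.}
\end{equation}
Indeed, for any edge $ww'$ of $B$, the number of $C$--$D$ edges of that type has parity $\nu_w(D)+\nu_{w'}(D)$. There are no such edges when $w,w'$ are both in $T'$, since $C$ is a component of the induced subgraph. There are also none when both are outside $T'$. Thus $w\mapsto\nu_w(D)$ is constant on $T'$ and constant on $B-T'$. Each $e_v$ joins these two sets, which proves \eqref{eq:balance}.

\medskip
\noindent\textbf{Step 4: a rung inside $N_i$.}
Form a graph $J$ from $H[N_i]$ by adding two adjacent vertices $s,t$. Join $s$ to the neighbors of $R$ in $N_i$, and join $t$ to the neighbors of $Y$ in $N_i$. This is a minor of $H$, with the edge $st$ supplied by another set $N_j$.

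The graph $J$ is $2$-connected. Deleting $s$ or $t$ leaves a connected graph because $N_i$ is connected. After deleting $x\in N_i$, every remaining vertex can still reach $\{s,t\}$, because $H-x$ is connected and all neighbors of $N_i$ lie in $R\cup Y$.

One component $D^*$ of $J-C$ contains $s$ and $t$. All its other components are also components of $H-C$. We regard the edges of $H$ from $C$ to all the remaining components of $H-C$ as going to $D^*$. Each of these edges corresponds to an edge of $J$ from the same vertex of $C$ to $D^*$. Summing over those components shows that \eqref{eq:balance} holds for $D^*$ too.

Define $H'$ by adding to $H[C]$ one vertex for each component $D$ of $J-C$. For a leaf $v$ of $T'$, join a vertex $x\in C$ of type $v$ to $D$ if an odd number of edges of $H$ of type $e_v$ go from $x$ to $D$. Then $H'$ is a minor of $J$.

Identify $T'$ with the tree of $B(\Delta,\ell)$, and map the new vertices to the apex. Each vertex of $C$ remains odd or even as it was in $H$. The new vertices are balanced by \eqref{eq:balance}. Since $\nu_w(C)=1$ for some $w$, we have an oddomorphism $H'\to B(\Delta,\ell_{h-1})$.

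Apply the induction hypothesis to $H'$ with parameters $h-1$ and $2q+2$, and with $D^*$ as the vertex to avoid. The condition on $\Delta$ is unchanged, because $2^{h-2}(2q+4)=2^{h-1}(q+2)$. Undoing the contractions gives a model in $J$ of a member of $\calQ(h-1,2q+2)$ with one pole avoiding $s$ and $t$.

By Lemma~\ref{lem:attach}, $J$ has a model of a member of $\calP(h-1,q)$ with $s$ and $t$ in the branch sets of the two terminals. The terminals are nonadjacent, so this model does not need the edge $st$.

Do this for each of the $q$ kept indices, and replace $s$ by $R$ and $t$ by $Y$. The union of the resulting models is a model in $H$ of a member of $\calQ(h,q)$. The branch set of one pole lies in the union of $R$ and the kept sets $N_i$, so it avoids $z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:odd}]
Choose $k$ for $F$ by Lemma~\ref{lem:extract}. Put $h=2k+1$, $p=\max\{2,|V(F)|\}$ and $\Delta=\operatorname{Ram}(p,2^{h+1})$. The graph $B(\Delta,\ell_h)$ is an apex forest, so it is a minor of $B(2,d)$ for some $d\ge2$.

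Let $H$ have an oddomorphism to $B(2,d)$. By Lemma~\ref{lem:descend}, some minor $H'$ of $H$ has an oddomorphism to $B(\Delta,\ell_h)$. If $H'$ has a $K_p$ minor, then it has an $F$ minor. Otherwise Proposition~\ref{prop:induction} gives a minor in $\calQ(2k+1,2)$. Each rung of that minor contains $F$ as a minor by Lemma~\ref{lem:extract}.
\end{proof}

\section{Proof of Proposition~\ref{prop:small}}
\label{app:small}

The scores were treated in Section~\ref{app:setcover}. For a sequence of orbits $O_0,\dots,O_k$ with $k\ge0$, count the walks from $u$ to $u'$ in $G_\theta$ that visit these orbits in order. Let $\omega^\theta(u,u')$ be the list of these counts over all sequences. We claim that the multiset
\begin{equation}\label{eq:walks}
\big\{\!\big\{\big(\textup{orbit of }u',\ \omega^\theta(u,u')\big):u'\in U\big\}\!\big\}
\end{equation}
is independent of $\theta$ and depends only on the orbit of $u$.

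Only finitely many lists occur, so finitely many coordinates distinguish them. A finite multiset of real vectors is determined by its mixed moments. It is therefore enough to consider the sum, over $u'$ in one orbit, of a nonempty product of walk counts.

Such a sum has the form in Lemma~\ref{lem:twist}, for a graph $H$ made of internally disjoint paths between the root and one other vertex. If a walk has length zero, these two vertices are identified. Loops make the sum zero, and parallel edges can be merged because all weights are $0$ or $1$.

The graph $H$ has at most two vertices of degree three or more. So does every minor of $H$, since a branch set avoiding these vertices has at most two outgoing edges. On the other hand, $B(2,3)$ has three such vertices: the apex and the two children of the root. An oddomorphism to $B(2,3)$ would require an odd vertex, of degree at least three, above each of them. Hence Lemma~\ref{lem:twist} applies and proves the claim.

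The walks of length zero identify the entry $u'=u$ in \eqref{eq:walks}. So $\omega^\theta(u,u)$, and in particular the degree of $u$, is the same function of the orbit in both instances. The entries of products of $M$ and $D^{\pm1/2}$ are then the same linear functions of $\omega^\theta$ in both instances. The shortest-path distance is the least length with a nonzero count.

For each of the three symmetric matrices in the definition of $\eta$, the traces of all powers agree in $G_0$ and $G_1$, so the spectra agree. Its eigenspace projections and its pseudoinverse are therefore given by the same polynomials in the matrix. The resistance distance equals $L^+_{uu}+L^+_{u'u'}-2L^+_{uu'}$, where $L^+$ is the pseudoinverse of the Laplacian.

Thus $\eta(u,u')$ is, in both instances, the same function of $\omega^\theta(u,u')$ and the orbits of $u$ and $u'$. By the claim and induction on the layers, the state of each node is the same function of its orbit in $G_0$ and in $G_1$. \qed

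\end{document}
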